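# Acceleration Without Extrapolation: Optimal Feasibility-preserving Gossip for Decentralized Projection-free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods stay feasible because they only form convex combinations. Accelerated gossip extrapolates, and so loses this property. We determine, for every network and up to polylogarithmic factors, how fast an average-preserving iteration made of convex combinations can reach consensus. The answer is $\tilde\Theta(1/\Psi)$ rounds, where $\Psi$ is the vertex expansion. The lower bound allows unlimited memory and time-varying weights. The upper bound is attained by one fixed nonnegative doubly stochastic matrix with three registers per agent. Two registers suffice for the convergence of time averages, whereas one register can require $\Omega(1/\Psi^2)$ rounds. In Markov chain terms, the one-bit speedup that Diaconis, Holmes and Neal found on the path extends, for time averages, to every graph. Earlier lifts for general graphs use polynomially many states per vertex. As an application, we give a variance-reduced decentralized Frank-Wolfe method whose iterates are feasible in every round and whose communication cost scales as $1/\Psi$.

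## 1 Introduction

In decentralized constrained optimization, $m$ agents on a connected graph $G$ exchange messages with their neighbors in order to solve

$$\min_{x\in\mathcal X} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1n\sum_{j=1}^n f_{i,j}(x). \tag{1}$$

When projection onto $\mathcal X\subset\mathbb R^d$ is expensive, Frank-Wolfe (`FW`) methods use a linear minimization oracle (LMO) instead. These methods ask two things of a communication round:

- It should be *convex*: each new vector is a convex combination of old ones, and hence stays in $\mathcal X$.
- It should be *conservative*: the network average does not change.

Plain gossip with a symmetric matrix $W$ has both properties. The methods built on it pay at least a factor $1/(1-\lambda_2(W))$ in their bounds (Wai et al., 2017; Hou et al., 2022; Jiang et al., 2022).

`DVRGTFW` (Anonymous) reduces this factor to its square root by using the two-register recursion `FastMix`. However, `FastMix` is not convex. Its first step applies $(1+\eta_u)W-\eta_uI$. On a long ring with weights $1/3$, the diagonal of this matrix is close to $-1/3$, so the iterates can leave $\mathcal X$. This raises the question of how much acceleration is possible with convex and conservative rounds, and how much memory it takes.

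A fixed iteration of this kind is a Markov chain with several states per vertex, usually called a lift. On the path, two states per vertex give a quadratic speedup (Diaconis et al., 2000). On general graphs, the known fast lifts remember which route of a multicommodity flow they are following (Chen et al., 1999; Jung et al., 2010). Each such state is one more vector that an agent must store and transmit. We show that a constant number of states always suffices.

**Table 1:** Conservative consensus iterations. Polylogarithmic factors are omitted.

| Method | Networks | Convex | Registers per agent | Rounds |
|---|---|---|---|---|
| Plain gossip | all | yes | 1 | $1/(1-\lambda_2)$ |
| `FastMix` (Liu & Morse, 2011) | all | no | 2 | $1/\sqrt{1-\lambda_2}$ |
| Olesker-Taylor & Zanetti (2022) | all | yes | 1 | $1/\Psi^2$ |
| Diaconis et al. (2000) | path | yes | 2 | $1/\Psi$ |
| Chen et al. (1999) | all | yes | $m/\Phi$ on average | $1/\Phi$ |
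| Expander lift (Jung et al., 2010) | all | yes | $1/\Phi$ on average | $1/\Phi$ |
| **Theorem 1(a)**, time averages | all | yes | **2** | $1/\Psi$ |
| **Theorem 1(b)** | all | yes | **3** | $1/\Psi$ |
| Lower bound, Theorem 2(a) | all | yes | unlimited | $\Omega(1/\Psi)$ |

Notation: $\Psi$ = vertex expansion of $G$; $\Phi\le\Psi$ = conductance of $W$; $\lambda_2$ = second largest eigenvalue of $W$.

Our contributions are the following.

- **The optimal rate on every network, with constant memory.** A fixed three-register matrix reaches consensus in $\tilde{\mathcal O}(1/\Psi)$ rounds. More memory, a global clock and data-dependent weights can together gain only a polylogarithmic factor.
- **The exact memory requirement for time averages.** Two registers attain this rate on every network, and one register does not.
- **A feasible counterpart of `DVRGTFW`.** Its rounds are all convex and conservative. Its network factor is $\tilde{\mathcal O}(1/\Psi)$, even with a single gossip step per iteration.

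## 2 Related Work

**Accelerated gossip.** Momentum and polynomial filters obtain their speedup from signed coefficients (Liu & Morse, 2011; Scaman et al., 2017; Berthier et al., 2018). Aggregation along a tree takes time proportional to the diameter, but it is not conservative round by round.

**Lifted Markov chains.** Chen et al. (1999) showed that conductance determines the best mixing time of a lift up to a logarithm. Theorem 2(a) is a vertex version of their bottleneck argument. Jung et al. (2010) reduced the size of the lift using expanders. Their pseudo-lifts, and the constructions surveyed by Apers et al. (2021), avoid the bottleneck by relaxing the stationary marginal or restricting the initial state. The constant-size optimal lifts that we know of use special geometry, such as paths, grids or planar coordinates (Diaconis et al., 2000; Li et al., 2010).

**Fastest mixing chains.** Boyd et al. (2004) asked for the fastest chain on a given graph. Up to logarithms, its mixing time lies between $1/\Psi$ and $1/\Psi^2$, with or without reversibility (Olesker-Taylor & Zanetti, 2022; Lau et al., 2023). Theorem 1 closes this quadratic gap when three states per vertex are allowed.

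**Graph structure theory.** We use the path-of-sets systems of Chekuri & Chuzhoy (2015; 2016), and their idea of playing the cut-matching game of Khandekar et al. (2009) inside such a system. The entropy potential for that game is due to Khandekar et al. (2007). The main new steps are an expander made of two layers of disjoint cycles (Lemma 6) and a way to connect every agent to it within the same two layers (Lemma 7).

## 3 Notation and Assumptions

Let $G=(V,E)$ have $m\ge2$ vertices. For $S\subset V$, let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$. The vertex expansion is

$$\Psi=\min_{0<|S|\le m/2}\frac{|\partial S|}{|S|}\le 2 .$$

The conductance $\Phi$ of a symmetric stochastic matrix $W$ on $G$ is the same minimum with numerator $\sum_{i\in S,j\notin S}W_{ij}$. It satisfies $1-\lambda_2(W)\le2\Phi\le2\Psi$.

A *register* is a pair $(i,a)\in V\times[r]$, and $a$ is its *layer*. An *$r$-register gossip matrix* is a nonnegative doubly stochastic matrix indexed by registers, whose entry at $((i,a),(j,a'))$ vanishes unless $i=j$ or $ij\in E$.

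For a stochastic matrix $P$, let $\delta(P)$ be the largest total variation distance between two of its rows. It is standard that $\delta$ is submultiplicative and that, in every norm,

$$\operatorname{diam}(P\mathbf u)\le\delta(P)\operatorname{diam}(\mathbf u),$$

where $\operatorname{diam}$ is the largest distance between two rows. For scalar data, $\delta(P)$ is the best constant in this inequality.

We write $a\lesssim b$ if $a\le C\log^C(2m)\,b$ for an absolute constant $C$. An IFO call evaluates one gradient $\nabla f_{i,j}$.

**Assumption 1** *The graph $G$ is undirected and connected.*

**Assumption 2** *The set $\mathcal X$ is compact and convex, with Euclidean diameter $D$.*

**Assumption 3** *For all $i$ and all $x,y\in\mathcal X$, $\ \frac1n\sum_j\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2\le L^2\|x-y\|^2$.*

Nothing is assumed about the functions outside $\mathcal X$.

## 4 Method

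Algorithm 1 keeps the gradient tracking and the `PAGE` estimator (Li et al., 2021) used in `DVRGTFW`, and changes the communication step. The arrays $\mathbf x_t,\mathbf y_t$ have one row per register. We write $x_{i,t},y_{i,t}$ for their rows $(i,3)$, and $\bar x_t$ for the mean of all rows of $\mathbf x_t$. If $\mathbf v$ has one row per agent, $\mathbf v^\uparrow$ copies row $i$ into the three registers of agent $i$.

**Algorithm 1** Lifted Frank-Wolfe (`LiftFW`)

1. Set $\mathbf x_0=\mathbf 1\bar x_0^\top$ with $\bar x_0\in\mathcal X$, $\ v_{i,0}=\nabla f_i(\bar x_0)$, and $\mathbf y_0=\texttt{LiftMix}(\mathbf v_0^\uparrow,K_{in})$.
2. For $t=0,\dots,T-1$:
   - Each agent computes $d_{i,t}\in\arg\min_{x\in\mathcal X}\langle y_{i,t},x\rangle$.
   - $\mathbf x_{t+1}=\texttt{LiftMix}((1-\eta)\mathbf x_t+\eta\mathbf d_t^\uparrow,K)$.
   - With probability $p$, using a shared coin, set $v_{i,t+1}=\nabla f_i(x_{i,t+1})$. Otherwise each agent draws $b$ independent uniform indices $j$ and sets $v_{i,t+1}=v_{i,t}+\frac1b\sum_j(\nabla f_{i,j}(x_{i,t+1})-\nabla f_{i,j}(x_{i,t}))$.
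   - $\mathbf y_{t+1}=\texttt{LiftMix}(\mathbf y_t+\mathbf v_{t+1}^\uparrow-\mathbf v_t^\uparrow,K)$.

**Algorithm 2** $\texttt{LiftMix}(\mathbf u,K)$

Given a two-register gossip matrix $Q$ and $\alpha\in(0,\frac12)$, apply the following simultaneous update $K$ times:

$$\begin{aligned}
u_{(i,a)}&\leftarrow(1-\alpha)\sum_{s\in V\times[2]}Q_{(i,a),s}\,u_s+\alpha u_{(i,3)},\qquad a=1,2,\\
u_{(i,3)}&\leftarrow(1-2\alpha)u_{(i,3)}+\alpha u_{(i,1)}+\alpha u_{(i,2)}.
\end{aligned}\tag{2}$$

Update (2) is multiplication by a three-register gossip matrix, which we call $P$.

The difficulty is the choice of $Q$, which is easiest to describe as a random walk. Each of its two layers contains a family of disjoint one-way cycles, and the cycles of one layer meet those of the other in the pattern of an expander. The remaining registers of layer 2 carry the walker from the cycles to all agents. The remaining registers of layer 1 carry it back.

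**Remark 1** *The third register has two purposes. It removes the near-periodicity that one-way motion can create. It also changes slowly, so the gradients evaluated there are easy to track.*

## 5 Convergence Analysis

### 5.1 Consensus

We begin with the main result.

**Theorem 1** *Under Assumption 1, there are an integer $\tau\lesssim1/\Psi$, a two-register gossip matrix $Q$, and $\alpha=\Theta(1/\tau)$ such that, for all $t\ge1$,*

*(a) $\ \delta\big(\frac1t\sum_{j<t}Q^j\big)\le\tau/t$;*

*(b) the three-register matrix $P$ of (2) satisfies $\delta(P^t)\le2^{-\lfloor t/\tau\rfloor}$.*

The proof is in Appendices B and C. The next theorem, proved in Appendix D, shows that the rate is optimal and that one register is not enough.

**Theorem 2** *(a) Give each agent any finite number of registers, with nonnegative weights $\pi_s$ that sum to one at each agent. Let round $t$ apply a stochastic matrix $P_t$ that links only equal or adjacent agents and satisfies $\pi^\top P_t=\pi^\top$. The matrices may depend on the data. Then there are initial agent values in $\{0,1\}$ such that, after any $t\le1/(4\Psi)$ rounds, the weighted means of some two agents differ by at least $1/2$. The same holds for time averages.*

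*(b) On the path, every one-register gossip matrix $Q$ needs $t=\Omega(1/\Psi^2)$ to achieve $\delta(Q^t)\le\frac12$ or $\delta(\frac1t\sum_{j<t}Q^j)\le\frac12$.*

Chen et al. (1999) also require a lift to reproduce the edge flows of a given chain. On bounded-degree graphs this costs one more register.

**Corollary 1** *Let $G$ have maximum degree $\Delta=\mathcal O(1)$, and let $W$ be the lazy walk with weight $1/(8\Delta)$ on each edge. There is a four-register gossip matrix $\hat P$ with $\frac14\sum_{a,a'}\hat P_{(i,a),(j,a')}=W_{ij}$ for all $i,j$, and with $\delta(\hat P^t)\le\frac12$ for some $t\lesssim1/\Phi$.*

**Remark 2** *On paths, rings and grids of fixed dimension with the usual weights, $1/\Psi=\Theta(1/\sqrt{1-\lambda_2})$. There, convex combinations recover the full speed of `FastMix` up to logarithms. On the complete binary tree, both $1/\Psi$ and $1/(1-\lambda_2)$ are of order $m$, so no convex conservative iteration is accelerated.*

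### 5.2 Convex case

Let $h_0\ge f(\bar x_0)-\min_{\mathcal X}f$ and $0<\varepsilon\le\min\{h_0,LD^2\}$. Put $\zeta^2=\frac1m\sum_i\|\nabla f_i(\bar x_0)-\nabla f(\bar x_0)\|^2$. Choose any integer $K\in[1,\tau]$ and let $\kappa=\tau/K$. For a small absolute constant $c_*$, set

$$b=\Big\lceil\tfrac1\kappa\sqrt{\tfrac nm}\Big\rceil,\quad p=\frac b{n+b},\quad \eta=\frac{c_*\varepsilon}{\kappa LD^2},\quad K_{in}=2\tau\Big\lceil\log_2\Big(1+\frac{\zeta D}{c_*\varepsilon}\Big)\Big\rceil. \tag{3}$$

**Theorem 3** *Let Assumptions 1–3 hold and let $f$ be convex. With (3) and $T=\lceil\eta^{-1}\log(2h_0/\varepsilon)\rceil$, `LiftFW` satisfies $\mathbb Ef(\bar x_T)-\min_{\mathcal X}f\le\varepsilon$.*

### 5.3 Non-convex case

Here we use the Frank-Wolfe gap, $\operatorname{gap}(x)=\max_{z\in\mathcal X}\langle\nabla f(x),x-z\rangle$.

**Theorem 4** *Let Assumptions 1–3 hold. With (3) and $T=\lceil2h_0/(\eta\varepsilon)\rceil$, `LiftFW` satisfies $\frac1T\sum_{t<T}\mathbb E\operatorname{gap}(\bar x_t)\le\varepsilon$.*

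Both theorems are proved in Appendix E. An iteration uses at most $3b$ IFO calls per agent in expectation, which gives the following costs.

**Corollary 2** *Let $N=\frac{LD^2}\varepsilon\log\frac{2h_0}\varepsilon$ in the convex case and $N=\frac{LD^2h_0}{\varepsilon^2}$ in the non-convex case. Every row of $\mathbf x$ lies in $\mathcal X$ in every round, and each agent uses*

$$\mathcal O(\kappa N)\ \text{LMO calls},\qquad \mathcal O\Big(n+\big(\kappa+\sqrt{n/m}\big)N\Big)\ \text{expected IFO calls},\qquad \tilde{\mathcal O}(N/\Psi)\ \text{rounds}.$$

**Remark 3** *With $K=\tau$, the oracle costs do not depend on the topology. With $K=1$, the method is single-loop and has the same communication bound. If feasibility is needed only at the end of each multi-consensus phase, there is a simpler option: run `FastMix` longer by a factor $\mathcal O(\log m)$, which makes its overall matrix positive. The optimality statements of Section 5.1 concern iterations that are convex and conservative in every round.*

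## 6 Conclusion

Vertex expansion determines the speed of convex conservative gossip on every network. Three registers attain this speed, and exactly two are needed for time averages.

The result is an existence theorem. The matrix is built from the whole graph, and the logarithmic powers inherited from graph minor theory are large. We leave open a practical local construction, and whether two registers also suffice in Theorem 1(b).

## References

Anonymous. A computation and communication efficient projection-free algorithm for decentralized constrained optimization. Manuscript.

S. Apers, A. Sarlette, and F. Ticozzi. Characterizing limits and opportunities in speeding up Markov chain mixing. *Stochastic Processes and their Applications*, 2021.

R. Berthier, F. Bach, and P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. arXiv:1805.08531, 2018.

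S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.

C. Chekuri and J. Chuzhoy. Degree-3 treewidth sparsifiers. *SODA*, 2015.

C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 2016.

F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

P. Diaconis, S. Holmes, and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 2000.

P. Erdős and L. Pósa. On independent circuits contained in a graph. *Canadian Journal of Mathematics*, 1965.

J. Hou, X. Zeng, G. Wang, J. Sun, and J. Chen. Distributed momentum-based Frank-Wolfe algorithm for stochastic optimization. *IEEE/CAA Journal of Automatica Sinica*, 2022.

X. Jiang, X. Zeng, L. Xie, J. Sun, and J. Chen. Distributed stochastic projection-free solver for constrained optimization. arXiv:2204.10605, 2022.

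K. Jung, D. Shah, and J. Shin. Distributed averaging via lifted Markov chains. *IEEE Transactions on Information Theory*, 2010.

R. Khandekar, S. Khot, L. Orecchia, and N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.

R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 2009.

L. C. Lau, K. C. Tung, and R. Wang. Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues. *STOC*, 2023.

W. Li, H. Dai, and Y. Zhang. Location-aided fast distributed consensus in wireless networks. *IEEE Transactions on Information Theory*, 2010.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

J. Liu and A. S. Morse. Accelerated linear iterations for distributed averaging. *Annual Reviews in Control*, 2011.

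M. Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. *FOCS*, 1989.

S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. *ITCS*, 2022.

B. Reed. Tree width and tangles: a new connectivity measure and some applications. *Surveys in Combinatorics*, 1997.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines. Decentralized Frank-Wolfe algorithm for convex and nonconvex problems. *IEEE Transactions on Automatic Control*, 2017.

## A Technical Lemmas

Throughout, "disjoint" means vertex-disjoint, and a path may be a single vertex. A graph has *edge expansion* $\phi$ if $e(S,S^c)\ge\phi\min\{|S|,|S^c|\}$ for every $S$, where $e$ counts the edges between two sets.

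A *separation* is a pair $(U,U')$ of sets covering all vertices, with no edge between $U\setminus U'$ and $U'\setminus U$. Its *order* is $|U\cap U'|$.

A set $B$ is *well-linked* if any two subsets of $B$ of equal size $q$ are joined by $q$ disjoint paths. By Menger's theorem, this holds exactly when every separation has order at least $\min\{|B\cap U|,|B\cap U'|\}$. The property passes to subsets of $B$ and to supergraphs.

We use the following published results.

**Lemma 1** *(Chekuri & Chuzhoy, 2015; 2016). There is an absolute constant $c_0$ with the following property. Let a graph on at most $m$ vertices have a well-linked set of size at least $c_0w(\ell\log 2m)^{c_0}$, where $w,\ell\ge3$ are integers. Then it has a subgraph of maximum degree 3 that contains:*

- *disjoint connected vertex sets $S_1,\dots,S_\ell$;*
- *disjoint sets $A_j,B_j\subset S_j$ of size $w$, each well-linked inside $S_j$, and joined to each other by $w$ disjoint paths inside $S_j$;*
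- *for each $j<\ell$, $w$ paths from $B_j$ to $A_{j+1}$. All these connecting paths are mutually disjoint and have no inner vertex in any $S_i$.*

This statement combines three results. A well-linked set of size $k$ forces treewidth at least $k/4-1$ (Reed, 1997). A subgraph of maximum degree 3 retains the treewidth up to a polylogarithmic factor (2015). The strong path-of-sets theorem (2016) then applies to that subgraph.

**Lemma 2** *(Erdős & Pósa, 1965). If a graph has at most $m$ vertices and every vertex set meeting all its cycles has size at least $q$, then it contains $\Omega(q/\log2m)$ disjoint cycles.*

**Lemma 3** *(Mihail, 1989). Let $S$ be a doubly stochastic matrix on a set $J$, with diagonal entries at least $\frac12$. Suppose that $\sum_{s\in A,s'\notin A}S_{ss'}\ge\varphi|A|$ whenever $|A|\le|J|/2$. Then $\delta(S^t)\le\frac12$ for some $t=\mathcal O(\varphi^{-2}\log2|J|)$.*

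## B Key Lemmas for the Construction

Call $U\subset V$ *$\Lambda$-accessible* if every vertex of $G$ can be given a path to $U$ so that no vertex lies on more than $\Lambda$ of these paths.

Applied directly to $G$, Lemma 1 might return a structure inside a dense corner that most agents cannot reach quickly. The first lemma prevents this.

**Lemma 4** *$G$ has a subgraph $G'$ with two properties. It has a well-linked set of size at least $\Psi m/4$. Every nonempty set $B$ that is well-linked in $G'$ is $\Lambda$-accessible in $G$ for all integers $\Lambda\ge6m/|B|+3/\Psi$.*

*Proof.* **Step 1: the subgraph.** Let $\mathcal T$ be a smallest set such that every component of $G-\mathcal T$ has at most $m/2$ vertices. If $|\mathcal T|\le m/2$, some union of these components has size in $[m/4,m/2]$, so $|\mathcal T|\ge\Psi m/4$. Otherwise the same bound follows from $\Psi\le2$.

If $|Z|<|\mathcal T|$, then $G-Z$ has a component $\Gamma_Z$ with more than $m/2$ vertices. Removing $Z\cup(\mathcal T\cap\Gamma_Z)$ leaves only components of size at most $m/2$. The minimality of $\mathcal T$ therefore gives

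$$|\mathcal T\setminus\Gamma_Z|\le|Z|. \tag{4}$$

In a separation with $U\cap U'=Z$, one side misses $\Gamma_Z$. Hence (4) shows that $\mathcal T$ is well-linked. Let $G'$ be a smallest induced subgraph that contains $\mathcal T$ and in which $\mathcal T$ is well-linked.

**Step 2: $G'$ has at least $|B|/3$ disjoint paths from $\mathcal T$ to $B$.** Suppose not. By Menger's theorem, for some $x<|B|/3$ there is a separation $(U,U')$ of $G'$ with

$$\text{order}\le x,\qquad\mathcal T\subset U,\qquad|B\cap U|\le x.$$

Choose such a separation with $U$ maximal, and pick $v\in B\setminus U$.

The set $\mathcal T$ is not well-linked in $G'-v$. Adding $v$ to both sides of a violating separation gives a separation $(Y,Y')$ of $G'$ with $v\in Y\cap Y'$ and order $y\le\min\{|\mathcal T\cap Y|,|\mathcal T\cap Y'|\}$. Since $|B\cap U'|>2x$, we may name the sides so that $|B\cap U'\cap Y'|>x$.

The orders of the separations $(U\cap Y,U'\cup Y')$ and $(U\cup Y,U'\cap Y')$ sum to at most $x+y$. The first has order at least $y$, because $\mathcal T\subset U$ is well-linked. So the second has order at most $x$. As $B$ is well-linked, $|B\cap(U\cup Y)|\le x$. Since $v\in Y\setminus U$, this contradicts the maximality of $U$.

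**Step 3: accessibility.** For $Z\subset V$, let $S$ be the set of vertices of $G-Z$ that cannot reach $B$ in $G-Z$. By the integral max-flow min-cut theorem, it suffices to show that $|S|+|Z|\le\Lambda|Z|$. This is clear if $|Z|\ge|B|/6$.

Otherwise $|Z|<|\mathcal T|$ by Step 2. At most $|Z|$ of the paths from Step 2 meet $Z$, and by (4) at most $|Z|$ start outside $\Gamma_Z$. So one of them lies in $\Gamma_Z$, and $\Gamma_Z$ meets $B$. Then $|S|<m/2$ and $\partial S\subset Z$, which gives $|S|+|Z|\le(1+1/\Psi)|Z|\le\Lambda|Z|$. □

A single layer can circulate along a cycle, but not along a path. We therefore need to close paths into cycles.

**Lemma 5** *In a subgraph of $G$ of maximum degree 3, let $S$ be a connected set. Take $q$ disjoint paths, each with both ends in $S$, at least one inner vertex, and no inner vertex in $S$. Then $S$ and these paths contain at least $cq/\log2m$ disjoint cycles, each containing one of the paths. Here $c>0$ is absolute.*

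*Proof.* The union of the paths with a spanning tree of $S$ has cycle rank $q$, and each of its cycles contains one of the paths. Deleting a vertex lowers the cycle rank by at most 3. Apply Lemma 2. □

Fix $R=\lceil32c^{-1}\log^22m\rceil+1$ and $\ell=2R+2$.

**Lemma 6** *Either $\Psi m\lesssim1$, or there is a simple graph $\mathcal H$ whose $M\ge6$ nodes are cycles of $G$, each assigned to layer 1 or 2, such that:*

1. *Cycles of the same layer are disjoint. Adjacent cycles are in different layers and share a vertex.*
2. *$M\gtrsim\Psi m$, all degrees are at most $R$, and $\mathcal H$ has edge expansion $\phi$, where $1\lesssim\phi\le1$.*
3. *The union of any $q\ge1$ cycles of one layer is $\Lambda$-accessible for all integers $\Lambda\ge6\ell m/q+3/\Psi$.*

*Proof.* Unless $\Psi m\lesssim1$, Lemma 1 applies to $G'$ with an even width $w\gtrsim\Psi m$ satisfying $w\ge\max\{4,16c^{-1}\log 2m\}$. Concatenating its paths gives $w$ disjoint *rails* from $B_1$ to $A_\ell$.

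**Layer 1.** Join one half of $B_1$ to the other half by disjoint paths inside $S_1$. Extend both ends of each path along the rails to $A_\ell$. Lemma 5, with $S=S_\ell$, gives $z\ge cw/(2\log2m)\ge8$ disjoint cycles, which we call *hubs*. Each hub contains a whole rail, and we fix one such rail per hub.

**Layer 2.** We build a multigraph on the hubs in rounds. Put $\mu=\lceil cz/(4\log2m)\rceil$. In round $j$, look for a bipartition of the hubs with at least $z/4$ hubs on each side and at most $\mu/8$ crossing edges. If there is none, stop.

Otherwise choose $\lceil z/4\rceil$ hubs on each side. Their rails meet $B_{2j}$ in two disjoint sets. Join these sets by disjoint paths inside $S_{2j}$, and extend both ends along the rails to $A_{2j+1}$. Lemma 5, with $S=S_{2j+1}$, gives $\mu$ disjoint cycles, which we call *links*.

Each link contains one of these paths, and so meets a designated hub on each side. Record the link as an edge between those two hubs. The $\mu$ new edges form a matching. Links from different rounds are disjoint, because they use different sets $S_i$ and different connecting paths.

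**The process stops before completing $R$ rounds.** Give each hub a probability vector on the set of hubs, initially the point mass at itself. When an edge is added, replace the vectors at its ends by their mean.

For the bipartition chosen in a round, call the mass that a hub's vector puts on the opposite side *foreign*. Earlier edges within a side left the total foreign mass unchanged, and each earlier crossing edge raised it by at most 1. So the total is at most $\mu/8$, and at most $\mu/2$ hubs have foreign mass at least $\frac14$.

Thus at least $\mu/2$ new edges average two vectors at total variation distance at least $\frac12$. By Pinsker's inequality, each of these raises the total entropy by at least $\frac14$. The other edges do not lower it. The total entropy never exceeds $z\log z$, so there are at most $8z\log z/\mu<R$ rounds.

**Extracting an expander.** Put $\phi_0=\mu/(8z)\gtrsim1$. While some nonempty set $S$ of at most half the remaining hubs has at most $\phi_0|S|$ edges to the other remaining hubs, delete it.

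Suppose the number of deleted hubs reaches $z/4$. At the first such time it is at most $5z/8$, and at most $\phi_0z=\mu/8$ edges leave the deleted set. This contradicts the stopping rule. So at least $3z/4$ hubs remain, and they induce a multigraph of edge expansion $\phi_0$.

Let $\mathcal H$ be the incidence graph between these hubs and the links joining them. Consider a cut of $\mathcal H$ with $x$ edges, and a side containing at most half the hubs. This side has at most $x/\phi_0$ hubs. Each of its links is adjacent to one of those hubs or is incident to a cut edge. So the side has at most $(1+R)x/\phi_0+x$ nodes. This proves properties 1 and 2.

Finally, each cycle meets one of the sets $B_j$. Hence the union of $q$ disjoint cycles contains a well-linked set of size at least $q/\ell$. Lemma 4 gives property 3. □

The cycles occupy both layers and may block the routes of other agents. The next lemma gives up a small part of the expander to make room for these routes.

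For a set $\mathcal C$ of nodes of $\mathcal H$, call $(v,a)$ a *core register* if $v$ lies on a layer-$a$ cycle of $\mathcal C$. We identify each such cycle with its core registers. A *walk* on registers moves between equal or adjacent agents.

**Lemma 7** *In the second case of Lemma 6, let $\Lambda=\lceil48R\ell m/(\phi M)+3/\Psi\rceil\lesssim1/\Psi$. There is a set $\mathcal C$ of at least $3M/4$ nodes such that:*

1. *$\mathcal H[\mathcal C]$ has edge expansion $\phi/6$, and each cycle of $\mathcal C$ has length at most $\Lambda$.*
2. *Every $(v,a)\in V\times[2]$ has a walk $\rho(v,a)$ to a core register. All registers of this walk before the last are non-core and lie in layer $a$.*
3. *These walks together visit each non-core register at most $2\Lambda$ times. At most $(R+1)\Lambda$ of them end on any one cycle.*

*Proof.* We maintain a partition of the nodes into *core* cycles $\mathcal C$, *full* cycles $\mathcal F$ and *discarded* cycles $\mathcal D$. For each layer $a$, we also maintain a family of paths in $G$ with distinct starting vertices, which are called *served*. Each path ends on a layer-$a$ cycle of $\mathcal C\cup\mathcal F$, which *receives* it. Initially all nodes are in $\mathcal C$ and there are no paths.

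We keep three invariants.

- **(I1)** Each vertex lies on at most $\Lambda$ paths of a layer. A path meets the core cycles of its layer at most in its last vertex.
- **(I2)** A core cycle receives at most $\Lambda$ paths. A full cycle receives exactly $\Lambda$ paths if it has a neighbor in $\mathcal C$, and none otherwise.
- **(I3)** $e(\mathcal D,\mathcal C)\le\phi|\mathcal D|/6$.

Repeatedly perform the first of the following operations that applies.

- **(A)** If a core cycle receives $\Lambda$ paths, move it to $\mathcal F$.
- **(B)** If some $\mathcal S\subset\mathcal C$ has $|\mathcal S|\le|\mathcal C|/2$ and $e(\mathcal S,\mathcal C\setminus\mathcal S)<\phi|\mathcal S|/6$, move it to $\mathcal D$.
- **(C)** If a vertex is unserved in some layer, serve it as described below.

After (A) or (B), delete the paths received by discarded cycles, and those received by full cycles with no neighbor in $\mathcal C$. Since $\mathcal C$ only shrinks, both operations preserve the invariants.

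**The core stays large.** We claim that $\mathcal Z=\mathcal F\cup\mathcal D$ always has at most $M/4$ nodes. If this holds before (A) or (B), then $|\mathcal Z|\le3M/4$ afterwards. Expansion gives $e(\mathcal Z,\mathcal C)\ge\phi|\mathcal Z|/3$, and then (I3) gives

$$e(\mathcal F,\mathcal C)\ge\phi|\mathcal Z|/6.$$

There are at most $2m$ paths. By (I2), at most $2m/\Lambda$ full cycles have a neighbor in $\mathcal C$. Hence $e(\mathcal F,\mathcal C)\le2Rm/\Lambda$, and $|\mathcal Z|\le12Rm/(\phi\Lambda)\le M/4$.

**Operation (C) is possible.** When (A) and (B) do not apply, the bipartite graph $\mathcal H[\mathcal C]$ has no isolated node. So each layer has at least $|\mathcal C|/(R+1)\ge M/(4R)$ core cycles. By Lemma 6, the union $U$ of the core cycles of the layer in question is $\Lambda$-accessible.

Form a flow network by splitting each vertex into an entry and an exit, joined by an arc of capacity $\Lambda$. Edges of $G$ lead from exits to entries, except that the exits of $U$ lead only to a common sink. The current paths give an integral flow $g$, part of which ends on full cycles. The accessibility paths, stopped when they first reach $U$, give an integral flow $g^*$.

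In $g^*-g$, the entry of the unserved vertex has net outflow 1, and the sink is the only node with net inflow. So there is a simple augmenting path for $g$ from that entry to the sink. Push one unit along it and decompose the result into paths, dropping closed loops.

One more vertex is now served. One core cycle receives one more path, and all other cycles receive the same number as before. Since (A) did not apply, the invariants still hold.

**The final walks.** Operations (A) and (B) occur at most $M$ times, with at most $2m$ uses of (C) between them. So the process ends with every vertex served in both layers. By (I1), each vertex of a core cycle is served by a trivial path received by that cycle. This gives the length bound, and property 1 follows.

View each path as a walk in its own layer $a$. If it ends on a full cycle $F$, choose a neighbor $C\in\mathcal C$ of $F$ and a vertex $u$ common to both. Continue along $F$ to $(u,a)$, and then step to the core register $(u,3-a)$.

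The layer-$a$ registers on $F$ are non-core, because cycles of one layer are disjoint. The extensions add at most $\Lambda$ visits to each non-core register, and at most $R\Lambda$ endpoints to each core cycle. This proves properties 2 and 3. □

We now turn this structure into a matrix.

**Lemma 8** *There are a two-register gossip matrix $Q$, an integer $\theta\lesssim1/\Psi$, and a stopping time $\sigma$ for the chain $(X_t)$ with transition matrix $Q$, such that $\mathbb E\sigma\le\theta$ from every start and the laws of $X_\sigma$ from any two starts are within total variation distance $\frac12$.*

*Proof.* A circulation whose outflow is at most $\frac12$ at every register becomes a doubly stochastic matrix once the diagonal is filled in. We construct such a circulation, first in the second case of Lemma 6.

**The circulation.** Orient each core cycle. For each edge of $\mathcal H[\mathcal C]$, fix a vertex $u$ common to its two cycles, and call $(u,1),(u,2)$ *twin junctions*. Different edges give different vertices. Let $J$ be the set of junctions.

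For each $v\in V$, send one unit of flow along the reverse of $\rho(v,2)$, then along $(v,2)\to(v,1)$, and then along $\rho(v,1)$. This route visits core registers only at its two ends.

The resulting imbalance at each core cycle is at most $(R+1)\Lambda$. By expansion and max-flow min-cut, a flow on $\mathcal H[\mathcal C]$ of at most $6(R+1)\Lambda/\phi$ per edge cancels these imbalances. Place that flow on the arcs between twins. Each cycle now has equal total inflow and outflow, of size at most

$$(R+1)(1+6R/\phi)\Lambda\le\Lambda':=14R^2\Lambda/\phi .$$

Match its inflow to its outflow, and carry each part forward along the cycle for less than one lap. The result is a circulation $F_0$ with outflow at most $\Lambda'$ at every register.

Put $\beta=1/(8\Lambda')$. Define $Q$ from the circulation $\beta F_0$, plus $\frac18$ on every forward arc of a core cycle, plus $\frac18$ in both directions between twins. Its outflows are at most $\frac38$.

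**Reaching the core.** From any register of layer 2, the chain moves to layer 1 with probability at least $\beta$. From a non-core register of layer 1, it can move only to another such register or to the core.

Let $Q_1$ be the restriction of $Q$ to the non-core registers of layer 1. Each column sum of $Q_1$ is at most $1-\beta$, because of the arcs $(v,2)\to(v,1)$. So the entries of $Q_1^t$ sum to at most $m(1-\beta)^t$. Hence, from any start, the core is reached in expected time $\mathcal O(\beta^{-1}\log2m)$.

**Reaching a junction.** For a core register $s\notin J$, let $\lambda_s$ be the total flow on its outgoing arcs other than the forward arc. These numbers sum to at most $\beta\Lambda'=\frac18$ on each cycle. The next move from $s$ is forward with probability at least $1/(1+8\lambda_s)\ge e^{-8\lambda_s}$.

Thus, with probability at least $1/e$, the chain follows its cycle to the next junction. Conditionally on this event, the expected time is at most $8\Lambda$. By Markov's inequality and repetition, the expected time to reach $J$, or to return to it, is $\mathcal O(\Lambda'\log2m)$ from every register.

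**Mixing on the junctions.** Every register leads to $J$, and the junctions lead to one another. As $Q$ is doubly stochastic, it is irreducible. So the chain observed only on $J$ has a doubly stochastic transition matrix $Q_J$.

The diagonal of $Q_J$ is at least $\frac12$. From a junction, $Q_J$ moves to the twin with probability at least $\frac18$, and to the next junction on the cycle with probability at least $1/(8e)$.

Suppose a bipartition of $J$ cuts $x$ of these arcs. At most $x$ cycles have junctions on both sides. Of the two families of unsplit cycles, the smaller has at most $(R+1)x$ outgoing edges in $\mathcal H[\mathcal C]$, and hence at most $6(R+1)x/\phi$ members. Each cycle has at most $R$ junctions, so one side of the bipartition has at most $14R^2x/\phi$ elements.

The flows of $Q_J$ across the cut are equal in the two directions. So Lemma 3 applies with $\varphi=\Omega(\phi/R^2)$, and $\delta(Q_J^{t_0})\le\frac12$ for some $t_0\lesssim1$. Take $\sigma$ to be the time of visit number $t_0+1$ to $J$. Then $\mathbb E\sigma\lesssim\Lambda'\lesssim1/\Psi$.

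**The case $\Psi m\lesssim1$.** Take a spanning tree with root $o$. For each $v$, send flow $\beta=1/(2m)$ from $(o,2)$ along the tree to $(v,2)$, then to $(v,1)$, back along the tree to $(o,1)$, and then to $(o,2)$. This is a circulation with outflows at most $\frac12$.

The argument for reaching the core applies with $\{(o,1)\}$ as the core. The hitting time $\sigma$ of $(o,1)$ thus has mean $\mathcal O(m\log2m)\lesssim1/\Psi$, and $X_\sigma$ does not depend on the start. □

## C Proof of Theorem 1

*Proof.* Take $Q,\theta,\sigma$ from Lemma 8. For any real function $u$ on the registers, optional stopping gives

$$u(s)=\mathbb E_su(X_\sigma)+\mathbb E_s\sum_{t<\sigma}\big((I-Q)u\big)(X_t).$$

Hence $\operatorname{diam}u\le\frac12\operatorname{diam}u+2\theta\|(I-Q)u\|_\infty$, that is,

$$\operatorname{diam}u\le4\theta\,\|(I-Q)u\|_\infty. \tag{5}$$

**(a)** For $u=\frac1t\sum_{j<t}Q^jg$, we have $(I-Q)u=(g-Q^tg)/t$. Its sup norm is at most $\operatorname{diam}(g)/t$. So (5) proves (a) for any $\tau\ge4\theta$.

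**(b)** Set $\alpha=1/(16\theta)$ and $Q_\alpha=\alpha\sum_{j\ge0}(1-\alpha)^jQ^j$. For $u=Q_\alpha g$, we have $(I-Q)u=\alpha(g-Qu)$. Its sup norm is at most $\alpha\operatorname{diam}g$. So (5) gives $\delta(Q_\alpha)\le\frac14$.

Run the chain with matrix $P$, and let $\sigma'$ be the time of its first jump from layers 1 and 2 into layer 3. The law of the register it jumps from is a mixture of rows of $Q_\alpha$. So the laws of $X_{\sigma'}$ from any two starts have common mass at least $\frac34$.

Also $\mathbb E\sigma'\le3/(2\alpha)$. With $t_1=6/\alpha$, the event $\sigma'>t_1$ has probability at most $\frac14$. After removing this event from both laws, their common mass is still at least $\frac14$.

After time $\sigma'$, the chain stays in place until time $t_1$ with probability at least $(1-2\alpha)^{t_1}\ge e^{-24}$. Therefore

$$\delta(P^{t_1})\le1-e^{-24}/4 .$$

Submultiplicativity proves (b) with $\tau=\lceil4e^{24}\rceil t_1$. □

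*Proof of Corollary 1.* Put $w_0=1/(8\Delta)$ and replace $Q$ by $I+w_0(Q-I)$. Then (5) holds with $\theta/w_0$ in place of $\theta$. Build $P$ from this matrix as above.

For $ij\in E$, let $F_{ij}=\sum_{a,a'}P_{(i,a),(j,a')}\le2w_0$. These numbers form a circulation on $G$. Put flow $4w_0-F_{ij}$ on the arc $(i,4)\to(j,4)$. This is a circulation with outflows at most $\frac12$. Add flow $\alpha$ in both directions between $(i,3)$ and $(i,4)$, and adjust the diagonal. The resulting matrix $\hat P$ has the required edge flows.

For $\hat P$, the time $\sigma'$ still has mean $\mathcal O(1/\alpha)$. The jump is still made from a mixture of rows of $Q_\alpha$, and the holding probability in layer 3 is $1-3\alpha$. So the proof of (b) gives mixing time $\mathcal O(\theta/w_0)\lesssim1/\Psi\le1/\Phi$. □

## D Proof of Theorem 2

*Proof.* **(a)** Let $S$ attain the minimum defining $\Psi$. Start with value 1 in all registers of $S$ and value 0 elsewhere. All values remain in $[0,1]$, and their weighted sum remains $|S|$.

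Let $a_t$ be the weighted sum outside $S$ after $t$ rounds. Since $\pi^\top P_t=\pi^\top$, the old values outside $S$ contribute at most $a_t$ to $a_{t+1}$. Only registers of $\partial S$ can read values in $S$, so those values contribute at most $|\partial S|$.

Thus $a_t\le t\Psi|S|\le|S|/4$. The mean over $S$ is at least $\frac34$, and the mean over its complement is at most $\frac14$. Both bounds pass to time averages.

**(b)** A doubly stochastic matrix on a path is symmetric, since the flows across each edge must balance. Let $u(i)=i-(m+1)/2$. Then $u\perp\mathbf 1$, $\langle u,(I-Q)u\rangle\le m/2$, and $\|u\|^2=m(m^2-1)/12$.

So $Q$ has a nonconstant eigenvector with eigenvalue $\lambda\ge1-6/(m^2-1)$. For $m\ge3$, testing on this eigenvector shows that both coefficients in the statement are at least $\lambda^t$. This forces $t=\Omega(m^2)$, and $\Psi=1/\lfloor m/2\rfloor$. □

## E Proof of Theorems 3 and 4

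*Proof.* All updates of $\mathbf x$ are convex combinations of points of $\mathcal X$, so Assumption 3 applies at every query. Since $P$ is doubly stochastic, $\bar x_{t+1}=\bar x_t+\eta(\bar d_t-\bar x_t)$, and the rows of $\mathbf y_t$ have mean $\bar v_t$. Theorem 1(b) gives

$$\sum_{j\ge1}\delta(P^{jK})\le\sum_{j\ge1}\sqrt{\delta(P^{jK})}=\mathcal O(\kappa). \tag{6}$$

**Consensus error.** Unrolling the update gives

$$\mathbf x_t=(1-\eta)^t\mathbf x_0+\eta\sum_{j=1}^t(1-\eta)^{j-1}P^{jK}\mathbf d_{t-j}^\uparrow .$$

By (6), $\operatorname{diam}\mathbf x_t=\mathcal O(\kappa\eta D)$. The array $(1-\eta)\mathbf x_t+\eta\mathbf d_t^\uparrow$ obeys the same bound. The diagonal entry of $P^K$ at $(i,3)$ is at least $1-2\alpha K=1-\mathcal O(1/\kappa)$. Hence $L\|x_{i,t+1}-x_{i,t}\|\le\omega$ for a deterministic $\omega=\mathcal O(\eta LD)$.

**Estimation error.** Let $e_{i,t}=v_{i,t}-\nabla f_i(x_{i,t})$. The sampling errors are conditionally centered and independent across agents. So

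$$\mathbb E\|e_{i,t+1}\|^2\le(1-p)\Big(\mathbb E\|e_{i,t}\|^2+\frac{\omega^2}b\Big),\qquad \mathbb E\|\bar e_{t+1}\|^2\le(1-p)\Big(\mathbb E\|\bar e_t\|^2+\frac{\omega^2}{mb}\Big).$$

The errors start at zero. Therefore $\mathbb E\|e_{i,t}\|^2\le\omega^2/(pb)$ and $\mathbb E\|\bar e_t\|^2\le\omega^2/(mpb)\le2\kappa^2\omega^2$. It also follows that

$$\mathbb E\|v_{i,t+1}-v_{i,t}\|^2\le2p\Big(\omega^2+\frac{\omega^2}{pb}\Big)+(1-p)\omega^2\le4\omega^2 .$$

**Tracking error.** Let $\Pi=\mathbf 1\mathbf 1^\top/(3m)$. The absolute row sums of $P^j-\Pi$ are at most $2\delta(P^j)$, and its absolute column sums are at most 2. So its spectral norm is at most $2\sqrt{\delta(P^j)}$. We have

$$\mathbf y_t-\Pi\mathbf y_t=(P^{tK+K_{in}}-\Pi)(I-\Pi)\mathbf v_0^\uparrow+\sum_{j=1}^t(P^{jK}-\Pi)\big(\mathbf v_{t-j+1}^\uparrow-\mathbf v_{t-j}^\uparrow\big).$$

Minkowski's inequality, (6) and the choice of $K_{in}$ give

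$$\Big(\frac1m\sum_i\mathbb E\|y_{i,t}-\bar v_t\|^2\Big)^{1/2}=\mathcal O(\kappa\eta LD).$$

Also $\|\bar v_t-\nabla f(\bar x_t)\|\le\|\bar e_t\|+L\operatorname{diam}\mathbf x_t$. Together these bounds yield

$$\frac1m\sum_i\mathbb E\|y_{i,t}-\nabla f(\bar x_t)\|=\mathcal O(\kappa\eta LD).$$

**Descent.** The optimality of $d_{i,t}$ implies

$$\langle\nabla f(\bar x_t),d_{i,t}-\bar x_t\rangle\le-\operatorname{gap}(\bar x_t)+D\|y_{i,t}-\nabla f(\bar x_t)\|.$$

By smoothness, $\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\eta\,\mathbb E\operatorname{gap}(\bar x_t)+\mathcal O(\kappa\eta^2LD^2)$, with an implied constant that does not depend on $c_*$. For small enough $c_*$, this becomes

$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\eta\,\mathbb E\operatorname{gap}(\bar x_t)+\eta\varepsilon/2. \tag{7}$$

Summing (7) over $t<T$ bounds the average gap by $h_0/(\eta T)+\varepsilon/2\le\varepsilon$. This proves Theorem 4.

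If $f$ is convex, then $\operatorname{gap}(x)\ge f(x)-\min_{\mathcal X}f$. So (7) gives $\mathbb Ef(\bar x_T)-\min_{\mathcal X}f\le(1-\eta)^Th_0+\varepsilon/2\le\varepsilon$. This proves Theorem 3. □
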